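# The Price of Pointwise Coupling Proofs of Approximate Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Coupling strategies* prove $\varepsilon$-differential privacy by pairing two executions separately for each output. The standard extension to $(\varepsilon,\delta)$-privacy pays one $\delta$ per output. We determine what should replace this sum, for almost surely terminating programs with discrete noise whose paired executions draw equally many samples.

*(i)* We extend the winning-strategy theorem of Albarghouthi and Hsu to a rule for $(\varepsilon,\delta)$-privacy that does not mention the number of outputs. For Laplace noise, it bounds privacy through the Rademacher complexity and Euclidean radius of the shifts used in the proof.

*(ii)* For a fixed number of independent, fully supported noise variables, the rule is optimal within a factor of two in $\delta$ for every set of bijective alignments that contains the identity and is closed under inverses.

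*(iii)* If this noise is also log-concave, we give the exact worst-case privacy guarantee for every finite set of shifts.

*(iv)* For Laplace noise, finite symmetric sets of shifts containing zero, and small $\delta$, we find the optimal $\varepsilon$ up to universal constants. A certificate with one cost counter attains it.

## 1 Introduction

Differential privacy [Dwork et al. 2006] requires that changing one record has little effect on a program's output distribution. Some algorithms have this property for reasons that composition theorems cannot see. The usual proofs for Report Noisy Max and Sparse Vector are *pointwise*. They fix an output $j$ and move the noise of one execution so that a second execution returns $j$ whenever the first does.

Albarghouthi and Hsu [2018], henceforth AH, made this argument into a verification method. Their main theorem says that a program is $\varepsilon$-private if every output has a synchronizing coupling strategy that preserves that output at cost at most $\varepsilon$. They leave $(\varepsilon,\delta)$-privacy open and identify the theoretical obstacle: the errors of the separate strategies add up over all outputs. We remove this summation and show that the resulting bounds are essentially the best possible.

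### 1.1 State of the Art in Pointwise Reasoning

**Couplings and alignments.** The pointwise rule of Barthe et al. [2016] turns an $(\varepsilon,\delta_j)$-coupling for each output $j$ into $(\varepsilon,\sum_j\delta_j)$-privacy. Randomness alignment [Zhang and Kifer 2017; Ding et al. 2019] also permits output-dependent shifts. It proves pure privacy, at a cost equal to their largest scaled $\ell_1$ norm.

**Complete logics.** The logic eRHL [Avanzini et al. 2025] is complete for differential privacy of almost surely terminating programs. Completeness says that suitable quantitative assertions exist. It does not say what guarantee follows from a given family of pointwise couplings.

**Individual algorithms.** Zhu and Wang [2020] analyze Gaussian Sparse Vector with an overhead logarithmic in the number of outputs. Block and Shetty [2025] show that Gaussian-perturbed risk minimization over separated classes is private with noise governed by the Gaussian complexity of the class.

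To our knowledge, no earlier work characterizes the approximate privacy guarantee that a pointwise proof implies.

### 1.2 Our Approach: Paying for a Maximum

Suppose that a program uses noise $X\sim p$, and that the proof for output $j$ shifts the noise by $w_j$. The shift has privacy loss $\ell_j(x)=\log(p(x)/p(x+w_j))$. Adding the errors of the shifts gives the left expression below. We prove that the right one suffices:
$$
\sum_j\mathbb E\,\big(1-e^{\varepsilon-\ell_j(X)}\big)_+
\qquad\text{versus}\qquad
\mathbb E\,\max_j\big(1-e^{\varepsilon-\ell_j(X)}\big)_+ .
$$

**Gluing strategies.** Strategies for different outputs use disjoint parts of the second execution. They can therefore be combined before any error is charged.

**Attaining the maximum.** For log-concave noise and finitely many shifts, the map that applies the worst shift at every point is injective. This yields a program whose $\delta$ equals the right expression for every $\varepsilon$.

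**Certifying the maximum.** For Laplace noise, we split each shift into layers that are shared by many outputs. A running counter then bounds the maximum.

### 1.3 Outline and Contributions

After an example (§2) and definitions (§3), we give the following results.

- **A proof rule** for $(\varepsilon,\delta)$-privacy that contains the theorem of AH (Theorem 4.3), with an explicit bound for Laplace noise (Theorem 4.6).
- **Ledgers**, which are certificates with one counter (§5). For synchronizing strategies they can be checked by Horn clauses.
- **Optimality**, in the three settings listed in the abstract (Theorems 6.1–6.3). These are worst-case results over the programs that a given set of strategies proves private. A particular program may be more private.

## 2 Motivation and Illustration

Fix $\mathcal A\subseteq\{\pm1\}^n$. The input assigns a score $q[a]$ to each $a\in\mathcal A$, and adjacent inputs differ by at most one in every score. The program draws independent discrete Laplace variables $x_1,\dots,x_n$ of scale $1/\lambda$ and returns
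$$
\operatorname*{argmax}_{a\in\mathcal A}\ q[a]+\langle a,x\rangle ,
$$
with ties broken by a fixed order. This is a form of the separator-perturbed selection of Neel et al. [2019].

### 2.1 A pointwise proof

For output $j$, give the second execution the noise $x+j$. For $a\ne j$, this raises the lead of $j$ over $a$ by $\langle j-a,j\rangle\ge2$. The change of input lowers that lead by at most $2$. So if $j$ wins the first execution, it wins the second. The cost in the sense of AH is $\lambda n$.

For fixed $j$, the loss is a sum of $n$ independent terms $\pm\lambda$, each with mean $\lambda\tanh(\lambda/2)$. By Hoeffding's inequality it exceeds
$$
n\lambda^2/2+\lambda\sqrt{2n\log(1/\delta)} \tag{1}
$$
with probability at most $\delta$.

### 2.2 How often must $\delta$ be paid?

**Once per output is too much.** Let $\mathcal A$ consist of the vectors with at most $r=\lfloor\sqrt n\rfloor$ positive coordinates. For fixed $\varepsilon$ and $\delta$, the same strategies certify the following noise scales.

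| Rule | Noise scale $1/\lambda$ |
|---|---|
| Theorem of AH | $O(n)$ |
| Bound (1) with $\delta$ divided among the outputs | $O(n^{3/4}\sqrt{\log n})$ |
| This paper (Example 5.4) | $O(\sqrt n)$ |

**Once in total is unsound.** Let $\mathcal A=\{\pm1\}^n$. On input $q=0$, the product $\prod_ta_t$ of the output takes some value $s$ with probability at least $1/2$. Consider the adjacent input $q[a]=-s\prod_ta_t$. An output with product $s$ now requires every $x_t\neq0$, since otherwise flipping $a_t$ improves the objective. This has probability at most $(2/(1+e^\lambda))^n\le e^{-\lambda n/2}$.

Privacy with $\delta\le1/4$ therefore forces $\varepsilon\ge\lambda n/2-\log4$. For $\lambda=n^{-2/3}$ this diverges, while (1) tends to zero.

The quantity that separates the two cases is the Rademacher complexity $\mathbb E\max_{a\in\mathcal A}\langle\sigma,a\rangle$, where $\sigma$ is a vector of independent fair signs. It is at most $2r$ in the first case and equals $n$ in the second.

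## 3 Approximate Privacy and Couplings

### 3.1 Program Model

As in AH, programs consist of deterministic commands and statements that sample an integer from a state-dependent distribution. The output set is countable, and programs terminate with probability one.

Fix an ordered pair of adjacent inputs, called sides $1$ and $2$. A *history* of side $i$ is a finite sequence $h$ of sampled values with positive probability $p_i(h)$. After $h$ the program either samples again or returns a value $\mathrm{out}(h)$. In the latter case $h$ is *complete*, and we call it a *run*. We write $P_i$ for the output distribution of side $i$.

The Laplace distribution with mean $z\in\mathbb Z$ and rate $\lambda>0$ gives $a\in\mathbb Z$ probability $\tanh(\lambda/2)e^{-\lambda|a-z|}$. We call $a-z$ the *noise*.

### 3.2 Differential Privacy

For $\varepsilon\ge0$ put
$$
\delta^*(\varepsilon)=\max_S\big(P_1(S)-e^\varepsilon P_2(S)\big)=\sum_j\big(P_1(j)-e^\varepsilon P_2(j)\big)_+ .
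$$
A program is *$(\varepsilon,\delta)$-private* if $\delta^*(\varepsilon)\le\delta$ for every adjacent pair. We state upper bounds for one pair, and all objects in their hypotheses may depend on that pair. As in AH, adjacency need not be symmetric.

### 3.3 Couplings and Alignments

**Definition 3.1.** A *coupling* of distributions $\mu_1,\mu_2$ is a pair of sub-distributions $\mu_L,\mu_R$ on pairs such that
$$
\sum_b\mu_L(a,b)=\mu_1(a),\qquad \sum_a\mu_R(a,b)\le\mu_2(b),
$$
and $\mu_L(a,b)>0$ implies $\mu_2(b)>0$. The *loss* of a pair in the support of $\mu_L$ is $\log(\mu_L(a,b)/\mu_R(a,b))\in(-\infty,\infty]$.

The witnesses of a variable approximate coupling of AH form such a pair. Their costs are nonnegative upper bounds on the loss.

An *alignment* is the coupling given by an injection $g$ between the supports, with $\mu_L(a,g(a))=\mu_1(a)$ and $\mu_R(a,g(a))=\mu_2(g(a))$. The null, shift and choice families that AH use for Laplace noise are alignments.

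## 4 Coupling Strategies with Errors

### 4.1 Strategies and Plays

**Definition 4.1.** A *strategy* assigns, to each pair of incomplete histories of equal length, a coupling of their next sampling distributions. Its *plays* are generated as follows. The pair of empty histories is a play. If $(h_1,h_2)$ is a play with both histories incomplete and $\mu_L(a,b)>0$, then $(h_1a,h_2b)$ is a play.

A strategy is *lockstep* if in each play both histories are complete or neither is. The *loss* $\ell$ of a play is the sum of the losses of its steps.

Let $m_L$ and $m_R$ be the products of the values of $\mu_L$ and $\mu_R$ along a play. Then $m_L=e^\ell m_R$ whenever $\ell$ is finite.

**Lemma 4.2.** For a lockstep strategy and any histories $h_1,h_2$,
$$
\sum_{h}m_L(h_1,h)=p_1(h_1),\qquad \sum_{h}m_R(h,h_2)\le p_2(h_2),
$$
where the sums range over plays.

*Proof.* Use induction on the length. By the lockstep property, a play containing an incomplete history is extended by a coupling. The two marginal conditions of Definition 3.1 then give the inductive step. ∎

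A *family* consists of a lockstep strategy $\tau_j$ for each output $j$. A pair of runs $(r_1,r_2)$ is a *relevant play* if it is a play of $\tau_{\mathrm{out}(r_1)}$. Its loss and weights are computed under that strategy. The family is *matching* if $\mathrm{out}(r_1)=\mathrm{out}(r_2)$ in all relevant plays.

### 4.2 Proving Approximate Privacy

**Theorem 4.3 (Winning with errors).** Fix a family and nonnegative functions $F_1,F_2$ on the runs of sides $1$ and $2$. Suppose that every relevant play with $F_1(r_1)<1$ satisfies
$$
\mathrm{out}(r_1)=\mathrm{out}(r_2)\quad\text{and}\quad e^{\ell}\big(1-F_1(r_1)\big)\le e^\varepsilon+F_2(r_2). \tag{2}
$$
Then $\delta^*(\varepsilon)\le\mathbb EF_1+\mathbb EF_2$, where $\mathbb EF_i$ is taken over a run of side $i$.

*Proof.* We may assume that both expectations are finite. Fix a set $S$ of outputs. Let $\Omega$ be the set of relevant plays with $\mathrm{out}(r_1)\in S$ and $F_1(r_1)<1$. By Lemma 4.2 and (2),
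$$
\begin{aligned}
P_1(S)-\mathbb EF_1
&\le\sum_{\mathrm{out}(r_1)\in S}p_1(r_1)\big(1-F_1(r_1)\big)_+\\
&=\sum_{\Omega}m_L\cdot\big(1-F_1(r_1)\big)\\
&\le\sum_\Omega m_R\cdot\big(e^\varepsilon+F_2(r_2)\big).
\end{aligned}
$$
All plays in $\Omega$ with a given second run $r_2$ belong to the single strategy $\tau_{\mathrm{out}(r_2)}$. By Lemma 4.2, their weights $m_R$ sum to at most $p_2(r_2)$. They also have $\mathrm{out}(r_2)\in S$. So the last sum is at most $e^\varepsilon P_2(S)+\mathbb EF_2$. ∎

The theorem of AH is the case $F_1=F_2=0$. Their synchronizing strategies follow one control-flow path and hence are lockstep. Their winning condition makes the family matching, with $\ell\le\varepsilon$. Taking $F_1$ to be the indicator of a bad event charges that event once, however many outputs there are.

The rule also has a converse, proved in Appendix A.1.

**Proposition 4.4.** If all runs of both sides have the same length, there is a family such that, for every $\varepsilon$, some $F_1,F_2$ satisfy the hypothesis of Theorem 4.3 with $\mathbb EF_1+\mathbb EF_2=\delta^*(\varepsilon)$.

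That family is built from exact output probabilities. Our concern from now on is what follows from a *given* matching family.

Let $\ell^*(r_2)$ be the supremum of the losses of relevant plays with second run $r_2$, or $-\infty$ if there are none. Taking $F_1=0$ and $F_2=(e^{\ell^*}-e^\varepsilon)_+$ gives
$$
\delta^*(\varepsilon)\le\mathbb E\,(e^{\ell^*}-e^\varepsilon)_+. \tag{3}
$$
We will also use the following inequality, which is checked by comparing $z$ with $\varepsilon$:
$$
(e^z-e^\varepsilon)_+\le e^{\alpha z-(\alpha-1)\varepsilon}\qquad(\alpha\ge1). \tag{4}
$$

### 4.3 A Rademacher Bound

We record step $t$ of a relevant play as a pair $(c_t,u_t)$ in one of two ways.

- Any step may be *charged*. Then $u_t=0$, and $c_t$ is an upper bound on its loss.
- A step that aligns two Laplace distributions of the same rate $\lambda$ may instead be *displaced*. If the two noises are $x_t$ and $y_t$, then $c_t=0$ and $u_t=\lambda(y_t-x_t)$.

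The *displacement* of the play is $u=(u_1,u_2,\dots)$, padded with zeros. For the displaced steps, AH would pay $\|u\|_1$.

Draw a run of side $2$ and, independently, fair signs $\xi_1,\xi_2,\dots$. If the run has a $t$-th sample that is Laplace with nonzero noise, let $\sigma_t$ be the sign of that noise. Otherwise let $\sigma_t=\xi_t$.

**Lemma 4.5.** Given the earlier samples and $\xi_1,\dots,\xi_{t-1}$, the sign $\sigma_t$ is fair. In particular, the $\sigma_t$ are independent. Every relevant play whose second run is the drawn run satisfies
$$
\ell\le\sum_tc_t+\langle\sigma,u\rangle .
$$

*Proof.* The first claim follows from the symmetry of the Laplace distribution. At a displaced step, $|y_t|=\sigma_ty_t$ and $|x_t|\ge\sigma_tx_t$. So the loss $\lambda(|y_t|-|x_t|)$ is at most $\sigma_tu_t$. ∎

For a nonempty countable set $U$ of finitely supported sequences, define
$$
Z=\sup_{u\in U}\langle\sigma,u\rangle,\qquad R=\mathbb EZ,\qquad \rho=\sup_{u\in U}\|u\|_2 .
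$$

**Theorem 4.6.** Suppose that every relevant play of a matching family has $\sum_tc_t\le c$ and displacement in $U$, where $c\ge0$. Then
$$
\delta^*(\varepsilon)\le\mathbb E\,(e^{c+Z}-e^\varepsilon)_+ .
$$
If $R$ and $\rho$ are finite and $0<\delta<1$, then $\delta^*(\varepsilon)\le\delta$ for
$$
\varepsilon=c+R+2\rho^2+2\rho\sqrt{c+R+\rho^2+\log(1/\delta)} .
$$

*Proof.* Lemma 4.5 gives $\ell^*\le c+Z$, so the first claim follows from (3).

For the second we use a standard inequality [Boucheron et al. 2013, §5.2]. Let $f$ be a function of finitely many fair signs, and let $\sigma^{(t)}$ be $\sigma$ with sign $t$ flipped. If $\sum_t(f(\sigma)-f(\sigma^{(t)}))_+^2\le v$ everywhere, then $\mathbb Ee^{\alpha(f-\mathbb Ef)}\le e^{\alpha^2v/4}$ for $\alpha\ge0$.

For finite $U$, considering a maximizing $u$ shows that $Z$ satisfies this with $v=4\rho^2$. Hence $\mathbb Ee^{\alpha Z}\le e^{\alpha R+\alpha^2\rho^2}$, and monotone convergence extends the bound to countable $U$. By (4),
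$$
\delta^*(\varepsilon)\le\exp\big(\alpha(c+R)+\alpha^2\rho^2-(\alpha-1)\varepsilon\big).
$$
For $\alpha=1+\sqrt{c+R+\rho^2+\log(1/\delta)}/\rho$ the right side equals $\delta$. If $\rho=0$, the first claim already suffices. ∎

The first bound vanishes at $\varepsilon=c+\sup_u\|u\|_1$, which recovers the guarantee of AH. The theorem needs no bound on the number of outputs or on the length of runs.

## 5 Ledgers and Horn Clauses

An expected supremum is not a property of a single play, so an invariant cannot express it directly. We now replace it by a counter.

### 5.1 Ledgers

**Definition 5.1.** A *ledger* is a countable set of *layers*. Each layer $a$ has

- a weight $\pi_a>0$, with $\sum_a\pi_a\le1$;
- a parameter $\theta_a>0$;
- at each step $t$, a real value $v_{a,t}$ determined by $a$ and the history of side $2$ before that step.

For a finite set $A$ of layers, the *balance* of a play is
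$$
\omega=\sum_{a\in A}\frac{\log(1/\pi_a)}{\theta_a}
+\sum_t\Big(c_t+\Big|u_t-\sum_{a\in A}v_{a,t}\Big|+\frac12\sum_{a\in A}\theta_av_{a,t}^2\Big), \tag{5}
$$
where $t$ ranges over the steps of the play.

Thus a play pays a fee for each layer it uses, a quadratic price for the layer's values, and an $\ell_1$ price for the displacement that remains.

**Theorem 5.2 (Soundness of ledgers).** Fix a matching family, a ledger, $\alpha>1$ and $B\ge0$. Suppose that each relevant play has a finite set $A$ of layers with $\sum_{a\in A}1/\theta_a\le1/\alpha$ and $\omega\le B$. Then for $0<\delta<1$ we have $\delta^*(\varepsilon)\le\delta$ at
$$
\varepsilon=\frac{\alpha B+\log(1/\delta)}{\alpha-1}.
$$

*Proof.* Along a run of side $2$, put
$$
M_a=\exp\sum_t\big(\theta_a\sigma_tv_{a,t}-\theta_a^2v_{a,t}^2/2\big),\qquad M=\sum_a\pi_aM_a .
$$
By Lemma 4.5 and $\cosh z\le e^{z^2/2}$, the partial products defining $M_a$ form a nonnegative supermartingale. Fatou's lemma gives $\mathbb EM_a\le1$, so $\mathbb EM\le1$. Since $\pi_aM_a\le M$,
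$$
\sum_t\sigma_tv_{a,t}\le\frac{\theta_a}2\sum_tv_{a,t}^2+\frac{\log(1/\pi_a)+\log M}{\theta_a}.
$$
Sum this over $a\in A$, and bound the rest of $\langle\sigma,u\rangle$ by absolute values. Lemma 4.5 then gives
$$
\ell^*\le B+\alpha^{-1}\log\max(1,M).
$$

Note that $\varepsilon\ge B$. So $(e^{\ell^*}-e^\varepsilon)_+$ vanishes when $M\le1$. When $M>1$, (4) bounds it by $Me^{\alpha B-(\alpha-1)\varepsilon}=M\delta$. Now apply (3). ∎

### 5.2 Generating Horn Clauses

Suppose that $A$ is a function of the target output $\iota$, with $\sum_{a\in A(\iota)}1/\theta_a\le1/\alpha$. Suppose also that layer values are expressions over the inputs and the variables of side $2$. Write $\omega_0(\iota)$ for the first sum in (5), and $\mathrm{inc}$ for the summand of the second.

The constraint system of AH has an invariant $\mathit{inv}_i(\vec z,\omega)$ at each location $i$, where $\vec z$ holds both states and $\iota$. With $\Delta$ denoting adjacency, we replace its initial, sampling and final clauses by
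$$
\begin{aligned}
\Delta\wedge\omega=\omega_0(\iota)&\longrightarrow \mathit{inv}_{\rm en}(\vec z,\omega),\\
\mathit{inv}_i(\vec z,\omega)\wedge\mathit{strat}(\vec z,d_1,d_2,c,u)&\longrightarrow\mathit{inv}_{i'}\big(\vec z[d_1,d_2],\ \omega+\mathrm{inc}(\vec z,c,u)\big),\\
\mathit{inv}_{\rm ret}(\vec z,\omega)\wedge \mathit{out}_1=\iota&\longrightarrow \mathit{out}_2=\iota\wedge\omega\le B .
\end{aligned}
$$
The coupling constraint now requires $\mathit{strat}$ to list the sample pairs $(d_1,d_2)$ of a coupling, each with a record $(c,u)$ as in §4.3. The clauses for assignments, guards and synchronization are unchanged.

**Corollary 5.3.** If these constraints are satisfiable, the guarantee of Theorem 5.2 holds for every adjacent pair.

*Proof.* By induction along a play, the invariants contain every pair of states reached, together with its running balance. The synchronization clauses make the strategies lockstep. The final clause makes the family matching and bounds the balance. ∎

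**Example 5.4.** In the first case of §2.2, use one layer with $v_t=-\lambda$, $\pi=1$ and $\theta=\alpha$. Each step adds $\alpha\lambda^2/2$, and each positive coordinate of the output adds a further $2\lambda$. So $B=2r\lambda+\alpha n\lambda^2/2$ is a valid budget. If $\alpha=\sqrt{\log(1/\delta)}/(\lambda\sqrt n)$ is at least $2$, we obtain
$$
\varepsilon\le4r\lambda+3\lambda\sqrt{n\log(1/\delta)} .
$$

### 5.3 Existence of Good Ledgers

For finite $U\subseteq\mathbb R^n$ and $k>0$, define
$$
K(k)=\max_{u\in U}\ \min_{u=u'+u''}\big(\|u'\|_1+\sqrt k\,\|u''\|_2\big),\qquad
H=\max_{u\in U}\sum_t\min(|u_t|,u_t^2),
$$
$$
\Psi(U,\delta)=R+K\big(\log(1/\delta)\big)+H .
$$

**Theorem 5.5.** There is a universal constant $C$ with the following property. Let $0<\delta\le1/e$. Suppose that every relevant play of a matching family has all $c_t=0$ and displacement in a finite set $U\neq\{0\}$. Then some ledger proves $\delta^*(\varepsilon)\le\delta$ by Theorem 5.2, with $\varepsilon\le C\,\Psi(U,\delta)$. Its layers are fixed vectors, and $A$ depends only on the displacement.

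The proof is in Appendix A.2. The next section shows that $\Psi$ is the right order.

## 6 Optimality

We now ask for the strongest conclusion that any sound rule could draw from a given set of strategies.

### 6.1 State-Dependent Alignments

Let $p$ be a product distribution with support $\mathbb Z^n$, and let $X\sim p$. Call $g:\mathbb Z^n\to\mathbb Z^n$ *triangular* if each $g(x)_t$ depends only on $x_1,\dots,x_t$ and is a bijection in $x_t$. Such maps are invertible, with triangular inverses.

Let $G$ be a set of triangular maps. A program is *$G$-provable* if the following conditions hold.

1. It draws exactly $n$ samples. Sample $t$ is a state-dependent integer plus fresh noise from the $t$-th factor of $p$.
2. For each adjacent pair and output $j$ there is a $g\in G$ such that, whenever side $1$ returns $j$ on noise $x$, side $2$ returns $j$ on noise $g(x)$.

These maps form a matching family of alignment strategies, with loss $\log(p(x)/p(g(x)))$. Condition (2) therefore follows from
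$$
p(x)F_1(x)+p(y)F_2(y)\ge p(x)-e^\varepsilon p(y)\qquad\text{whenever } y=g(x),\ g\in G. \tag{6}
$$
Let $\delta_G(\varepsilon)$ be the infimum of $\mathbb EF_1(X)+\mathbb EF_2(X)$ over nonnegative solutions of (6).

**Theorem 6.1.** Every $G$-provable program is $(\varepsilon,\delta_G(\varepsilon))$-private. If $G$ contains the identity and is closed under inverses, then the supremum of $\delta^*(\varepsilon)$ over $G$-provable programs with symmetric adjacency is at least $\delta_G(\varepsilon)/2$.

*Proof.* The first claim is Theorem 4.3. For the second, form a bipartite graph on two copies of $\mathbb Z^n$. Join $x$ to $y$ if $y=g(x)$ for some $g\in G$ and the weight $p(x)-e^\varepsilon p(y)$ is positive. Let $\nu\le1$ be the supremum of the weights of finite matchings.

A *cover* assigns nonnegative labels to vertices so that each edge weighs at most the sum of its two labels. In a finite bipartite graph, the largest weight of a matching equals the least total of a cover [Egerváry 1931]. Apply this to an increasing sequence of finite subgraphs that exhausts the graph, with label zero outside each subgraph. The labels lie in $[0,1]$, so a subsequence converges pointwise. By Fatou's lemma, the limit is a cover with total at most $\nu$. Dividing its labels by $p$ gives a solution of (6). Hence $\delta_G(\varepsilon)\le\nu$.

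Now view a finite matching as a directed graph on one copy of $\mathbb Z^n$. In-degrees and out-degrees are at most one, and $p$ strictly decreases along edges. So the graph is a union of disjoint paths. Keeping the heavier set of alternate edges on each path leaves vertex-disjoint edges with at least half the weight. Let $I$ swap the ends of each remaining edge and fix all other points.

Consider the program with one input bit that draws $x\sim p$, returns $I(x)$ on input $0$, and returns $x$ on input $1$. The two noise vectors that produce output $j$ are $I(j)$ and $j$. By the hypothesis on $G$, each is mapped to the other by a member of $G$. So the program is $G$-provable for both orders of the inputs.

Let side $1$ have input $0$, and let $S$ be the set of heads of the remaining edges. Then $P_1(S)-e^\varepsilon P_2(S)$ is their total weight. Taking the supremum over finite matchings gives at least $\nu/2$. ∎

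### 6.2 Shifts of Log-Concave Noise

Identify a set $W\subseteq\mathbb Z^n$ with its translations $x\mapsto x+w$. Assume now that the factors of $p$ are log-concave. Then $V=-\log p$ satisfies $V(y+d)+V(y-d)\ge2V(y)$ for all $y,d\in\mathbb Z^n$. Laplace and discrete Gaussian noise both qualify.

**Theorem 6.2 (Exact price of shifts).** Let $W$ be finite and nonempty, and put $L(x)=\max_{w\in W}V(x+w)-V(x)$. Then
$$
\delta_W(\varepsilon)=\mathbb E\,\big(1-e^{\varepsilon-L(X)}\big)_+\qquad\text{for all }\varepsilon\ge0 .
$$
A single $W$-provable program, whose adjacency relation is one ordered pair, has $\delta^*(\varepsilon)=\delta_W(\varepsilon)$ for all $\varepsilon\ge0$.

*Proof.* The functions $F_1=(1-e^{\varepsilon-L})_+$ and $F_2=0$ satisfy (6), which gives the upper bound.

Order $W$. Let $w(x)$ be the first maximizer in the definition of $L(x)$, and put $T(x)=x+w(x)$. We claim that $T$ is injective. Suppose that $T(x)=T(x')=y$ with $x\ne x'$. Then $w=w(x)$ and $w'=w(x')$ differ, and we may assume that $w$ precedes $w'$. With $d=w'-w$,
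$$
V(y)\ge V(x+w')=V(y+d),\qquad V(y)>V(x'+w)=V(y-d).
$$
The second inequality is strict because $w$ was not chosen at $x'$. Adding the two contradicts log-concavity.

Let the program draw $x\sim p$ and return $T(x)$ on side $1$ and $x$ on side $2$. By injectivity, the shift $w(x)$ serves the output $T(x)$. Any shift serves an output outside the range of $T$. So the program is $W$-provable, and
$$
\delta^*(\varepsilon)=\sum_x\big(p(x)-e^\varepsilon p(T(x))\big)_+=\mathbb E\,\big(1-e^{\varepsilon-L(X)}\big)_+ .
$$
Since $\delta^*\le\delta_W$ by Theorem 6.1, equality follows. ∎

If $0\in W=-W$, Theorem 6.1 shows that requiring symmetric adjacency lowers this worst case by at most a factor of two.

### 6.3 The Optimal $\varepsilon$ for Laplace Noise

Let the factors of $p$ be Laplace with mean zero and arbitrary rates $\lambda_1,\dots,\lambda_n$. Put
$$
U=\{(\lambda_1w_1,\dots,\lambda_nw_n):w\in W\}.
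$$
Let $\varepsilon_W(\delta)$ be the infimum of the $\varepsilon$ for which all $W$-provable programs with symmetric adjacency are $(\varepsilon,\delta)$-private.

**Theorem 6.3.** There are universal constants $C,\delta_0>0$ with the following property. If $W\ne\{0\}$ is finite, $0\in W=-W$, and $0<\delta\le\delta_0\min(1,\rho^2)$, then
$$
\Psi(U,\delta)/C\ \le\ \varepsilon_W(\delta)\ \le\ C\,\Psi(U,\delta).
$$

The upper bound is Theorem 5.5, and the lower bound is proved in Appendix A.3. The terms $K$ and $H$ of $\Psi$ are maxima of quantities that each involve a single shift. The additional price of choosing the shift according to the output is the Rademacher complexity $R$.

## 7 Related Work

**Couplings and alignments.** Strategies, variable costs and the Horn encoding are due to AH, who build on Barthe et al. [2016] and Zhang and Kifer [2017]. Ding et al. [2019] glue output-specific alignments into a single alignment to prove pure privacy. Theorem 4.3 uses that idea for general couplings with errors. Complete relational logics are given by Avanzini et al. [2025] and, for exact couplings, by Sun et al. [2026]. In view of these, Proposition 4.4 is only a check on the expressiveness of our rule. Our main contribution is the matching upper and lower bounds for a fixed set of strategies.

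**Perturbed optimization.** The bound of Block and Shetty [2025] is the closest precedent for Theorem 4.6. It has a similar form, a complexity term plus a deviation term, and concerns one family of algorithms with Gaussian noise.

The second example of §2.2 also bears on the Gaussian variant of the algorithm of Neel et al. [2019]. Its noise scale is given in Neel et al. [2020, Algorithm 3] as $7\sqrt{m\log(1/\delta)}/\varepsilon$, for a separator set of size $m$. Take parity queries with the unit vectors as separators. On a one-record database $z$, the algorithm minimizes $(\langle a,z\rangle\bmod2)+\langle a,\eta\rangle$ over $a\in\{0,1\}^m$, where $\eta$ is the Gaussian noise.

For $z=0$ the minimizer has odd weight with probability $1/2$. For $z=(1,\dots,1)$ odd weight requires all $|\eta_i|\ge1$, which has vanishing probability when the scale is $o(m)$. So that calibration is insufficient for fixed $\varepsilon$, fixed $\delta<1/2$ and large $m$.

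**Probabilistic tools.** Inequality (4) is the usual moment argument behind Rényi privacy [Mironov 2017]. Theorem 5.2 uses the method of mixtures [Robbins 1970]. Theorem 5.5 rests on the Bernoulli theorem of Bednorz and Latała [2014]. Starting a chain at a level set by the error probability is a known device; see Dirksen [2015]. For quadratic $V$, the injectivity in Theorem 6.2 reflects the familiar monotonicity of farthest-point maps.

## 8 Conclusions and Future Work

Pointwise coupling proofs extend to $(\varepsilon,\delta)$-privacy without a sum over outputs. For finitely many shifts of log-concave noise, the exact replacement is an expected maximum. For Laplace noise, under the hypotheses of Theorem 6.3, a ledger certifies the optimal $\varepsilon$ up to a constant factor.

We have not implemented ledger synthesis, and Theorem 5.5 does not promise a ledger with a short description. It also remains open whether ledgers are optimal for state-dependent alignments, where Theorem 6.1 gives a variational answer only.

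## A Omitted Proofs

### A.1 Proof of Proposition 4.4

We use Doob's $h$-transform. Fix $j$, and let $Q_i(h)$ be the probability that side $i$ returns $j$ given history $h$. Where $Q_1(h_1)Q_2(h_2)>0$, let $\tau_j$ choose
$$
\mu_L(a,b)=\mu_1(a)\mu_2(b)\frac{Q_2(h_2b)}{Q_2(h_2)},\qquad
\mu_R(a,b)=\mu_1(a)\mu_2(b)\frac{Q_1(h_1a)}{Q_1(h_1)} .
$$
Elsewhere take $\mu_L=\mu_R=\mu_1\times\mu_2$. The marginal conditions hold because $Q_i(h)=\sum_a\mu_i(a)Q_i(ha)$. The strategy is lockstep because all runs have the same length.

Suppose that $P_2(j)>0$, and consider a relevant play whose first run returns $j$. Then $Q_1$ is positive along that run, and $Q_2$ stays positive by the choice of $\mu_L$. So the second run returns $j$, and the loss telescopes to $\log(P_1(j)/P_2(j))$.

Take $F_2=0$, and take $F_1=(1-e^\varepsilon P_2(j)/P_1(j))_+$ on runs that return $j$. This equals $1$ when $P_2(j)=0$, and otherwise (2) holds. Finally, $\mathbb EF_1=\delta^*(\varepsilon)$. ∎

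### A.2 Proof of Theorem 5.5

We use the theorem of Bednorz and Latała [2014], combined with the majorizing measure theorem [Talagrand 2014], in the following form. There is a universal $C_0$ such that, for finite $U$, each $u\in U$ splits as $u^\flat+u^\sharp$ with $\|u^\flat\|_1\le C_0R$. Moreover, $U$ has nested partitions $\mathcal P_0,\mathcal P_1,\dots$ with $|\mathcal P_r|\le2^{2^r}$ and
$$
\sum_{r\ge0}2^{r/2}D_r(u)\le C_0R\qquad(u\in U).
$$
Here $D_r(u)$ is the Euclidean diameter of the set of $\sharp$-parts of the members of the cell of $u$ in $\mathcal P_r$.

**Layers.** Let $k\ge1$, to be chosen below. Put $r_0=\lceil\log_2k\rceil$ and $\Phi=R+K(k)>0$. We may assume that $\mathcal P_{r_1}$ consists of singletons for some large $r_1>r_0$, since refining only lowers diameters.

Choose a representative of every cell, and let $u_{[r]}$ represent the cell of $u$ in $\mathcal P_r$. Split each representative at level $r_0$ as $u_{[r_0]}=u'+u''$, with $\|u'\|_1+\sqrt k\|u''\|_2\le K(k)$. Then
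$$
u=\big(u'+u^\flat-u_{[r_0]}^\flat\big)+u''+\sum_{r=r_0+1}^{r_1}\big(u^\sharp_{[r]}-u^\sharp_{[r-1]}\big). \tag{7}
$$

Create one layer for each level $r\in[r_0,r_1]$ and each cell of $\mathcal P_r$. Its vector $v_a$ is $u''$ at level $r_0$ and $u^\sharp_{[r]}-u^\sharp_{[r-1]}$ at higher levels. Because the partitions are nested, this vector depends only on the level and the cell. Discard layers with $v_a=0$. At level $r$ set
$$
\pi_a=2^{-2^{r+1}},\qquad\theta_a=2^{r/2}/\|v_a\|_2 .
$$
Then $\sum_a\pi_a\le\sum_{r\ge0}2^{-2^r}<1$. For displacement $u$, let $A$ consist of the layers of the cells that contain $u$.

**Balance.** Write $r(a)$ for the level of $a$. Since $2^{r_0}<2k$, and $\|v_a\|_2\le D_{r(a)-1}(u)$ above level $r_0$,
$$
\Sigma:=\sum_{a\in A}2^{r(a)/2}\|v_a\|_2\le\sqrt2\,\big(K(k)+C_0R\big).
$$
The first bracket of (7) has $\ell_1$ norm at most $K(k)+2C_0R$. Choose a universal $C_1$ such that both bounds are at most $C_1\Phi$.

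The fee and the quadratic term of layer $a$ together contribute at most $(2+\frac12)2^{r(a)/2}\|v_a\|_2$ to (5). Hence
$$
\omega\le B:=4C_1\Phi,\qquad\sum_{a\in A}\frac1{\theta_a}\le\frac{\Sigma}{2^{r_0}}\le\frac{C_1\Phi}k=:\frac1\alpha .
$$

**Choice of $k$.** Splitting each $u$ according to whether $|u_t|>1$ gives $K(k)\le H+\sqrt{kH}$. Let $\kappa=\log(1/\delta)\ge1$ and $k=\max(\kappa,C_2(R+H))$. Then
$$
\Phi\le R+H+\sqrt{kH}\le k\big(1/C_2+1/\sqrt{C_2}\big),
$$
so $\alpha\ge2$ for a large enough universal $C_2$. Theorem 5.2 gives
$$
\varepsilon\le2B+2\kappa/\alpha\le10C_1\Phi .
$$
If $k=\kappa$, then $\Phi\le\Psi$. Otherwise $\Phi\le(1+\sqrt{C_2})(R+H)\le(1+\sqrt{C_2})\Psi$. ∎

### A.3 Proof of the Lower Bound in Theorem 6.3

Take $\delta_0\le1/e$ and put $\kappa=\log(1/\delta)\ge1$. Then $K(\kappa)\ge\rho$, because $\|u'\|_1+\|u''\|_2\ge\|u'+u''\|_2$.

Suppose that $\Pr[L(X)\ge s]\ge\gamma$ for some $s>0$. Theorem 6.2 gives
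$$
\delta_W(s/2)\ge\gamma(1-e^{-s/2})\ge\gamma\min(1,s)/3 .
$$
By Theorem 6.1, therefore,
$$
\gamma\min(1,s)>6\delta\quad\Longrightarrow\quad\varepsilon_W(\delta)\ge s/2. \tag{8}
$$

**The terms $R$ and $K$.** Let $\sigma_t$ be the sign of $X_t$, or an independent fair sign if $X_t=0$. Then $|X_t+w_t|-|X_t|\ge\sigma_tw_t$, so $L(X)\ge Z$.

Since $U=-U$, the variable $Z$ is the norm of a Rademacher sum in $\ell_\infty(U)$. The main theorem of Dilworth and Montgomery-Smith [1993] gives a universal $c\in(0,1/2]$ such that
$$
\Pr\big[Z>R/2+cK(k)\big]\ge c\,e^{-k/c}\qquad(k>0).
$$
Take $k=c\kappa/4$. As $k\le\kappa$, we have $K(k)\ge\sqrt{k/\kappa}\,K(\kappa)$. So we may use
$$
s=c'\big(R+K(\kappa)\big),\qquad\gamma=c\,\delta^{1/4},\qquad c'=c^{3/2}/2 .
$$
Here $\min(1,s)\ge c'\min(1,\rho)\ge c'\sqrt{\delta/\delta_0}$. For a small enough universal $\delta_0$, the hypothesis of (8) holds. Thus
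$$
\varepsilon_W(\delta)\ge c'\big(R+K(\kappa)\big)/2. \tag{9}
$$

**The term $H$.** If $H\le16\rho$, then $H\le16K(\kappa)$, and (9) finishes the proof. Otherwise, let $w\in W$ give a vector $u\in U$ that attains $H$, and put
$$
Y_t=\lambda_t\big(|X_t+w_t|-|X_t|\big).
$$
For integers $i\ge0$, symmetry gives $\mathbb E(|X_t+i+1|-|X_t+i|)=\Pr[|X_t|\le i]$. Also
$$
\Pr[|X_t|>i]=\frac{2e^{-\lambda_t(i+1)}}{1+e^{-\lambda_t}}\le e^{-\lambda_t(i+1/2)} .
$$
By symmetry, $\mathbb EY_t$ depends on $w_t$ only through $|w_t|$. The midpoint rule overestimates the integral of a concave function, so
$$
\mathbb EY_t\ge\lambda_t\sum_{0\le i<|w_t|}\big(1-e^{-\lambda_t(i+1/2)}\big)\ge\int_0^{|u_t|}(1-e^{-z})\,dz\ge\tfrac14\min(|u_t|,u_t^2).
$$

The $Y_t$ are independent and $|Y_t|\le|u_t|$. Their sum therefore has mean at least $H/4$ and variance at most $\rho^2$, and it is at most $L(X)$. Chebyshev's inequality gives
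$$
\Pr[L(X)\ge H/8]\ge1-64\rho^2/H^2\ge3/4 .
$$
Finally, $\min(1,H/8)\ge\min(1,\rho)\ge\delta/\delta_0$. For $\delta_0<1/8$, (8) yields $\varepsilon_W(\delta)\ge H/16$. Together with (9), this proves the lower bound. ∎
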